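# Enough Interacting Walkers Can Tell Which Is Which: A Complete Quantum Walk-Based Graph Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quantum Jensen-Shannon kernel compares two graphs by letting a quantum walk interfere on their merged graph. With one walker, it gives its maximum value 1 to many non-isomorphic pairs. We replace the walker by $N$ bosons with an on-site interaction $U$, and we prove that polynomially many bosons remove this defect. Take simple undirected graphs with at most $m$ vertices, with $m$ large, add $m$ isolated vertices to each, and let $N\ge(4m)^{40}$ be odd. Then: (1) for every transcendental $U$, the kernel equals 1 if and only if the graphs are isomorphic; (2) for $U\ge N^{Cm^4}$, with $C$ an absolute constant, the infinite-time kernel of non-isomorphic graphs is $O(1/m)$. The same method yields an inverse spectral theorem. For large $n$, transcendental $U$ and $N\ge n^{40}$, the Bose-Hubbard spectrum determines every $n$-vertex graph of minimum degree at least $C\log n$. Moreover, a fixed rule recovers such a graph from a single eigenvalue, for all but a fraction $O(n^{-2})$ of the eigenvalues. With doubly exponentially many bosons, the spectrum determines every graph. We also show that the kernel needs at least linearly many walkers. These results concern distinguishing power and do not give an efficient isomorphism test.

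## 1. Introduction

A graph kernel can only be used to learn the distinctions that it is able to see. Classical kernels based on walks [1] or on colour refinement [2] confuse some non-isomorphic graphs, and one motivation for quantum walks in pattern recognition has been the hope that interference sees more. Rossi et al. [3] turned this hope into a similarity measure. They connect every vertex of one graph to every vertex of the other, and start two walks with equal and with opposite phases on the two sides. The time-averaged states are then compared through the quantum Jensen-Shannon divergence (QJSD) [4]. Isomorphic graphs receive the maximum value 1.

Minello et al. [5] asked whether such a walk can tell which graph is which. They compared several Hamiltonians empirically and proved that a constrained version of the kernel is positive definite. They also found that the constraints damage the phases of the initial states and lower the classification accuracy. Even without the constraints, the value 1 does not imply isomorphism, since any two regular graphs of the same order and degree attain it.

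A separate line of work suggests using interacting walkers. Rudolph [6] proposed many-particle spectra as graph invariants. Shiau, Joynt and Coppersmith [7] conjectured that the dynamics of a linear number of interacting bosons distinguishes all graphs, and they speculated that a state entangling the two graphs could expose the difference. Gamble et al. [8] found numerically that two interacting bosons separate the tabulated strongly regular graphs.

The general theorems on such walks have been negative. No fixed number of non-interacting particles separates all strongly regular graphs [9], and no fixed number of interacting bosons separates all graphs [10] (see also [11,12]). On the positive side, Kasture et al. [13] showed that multi-particle walks separate particular pairs of Cai-Fürer-Immerman graphs [14].

Other quantum models have been studied with the same aim. The photon detection probabilities of a Gaussian boson sampler can be combined into a complete set of invariants [15]. Beasley and Montanaro [16] reconstruct a labelled graph from the output bits of simple circuits, and state the completeness of two label-free statistics as conjectures. The transverse-field Ising model has been examined through its spectrum [17] and its dynamics [18]. To our knowledge, the spectrum of interacting bosons was not known to determine the graph for any growth rate of the particle number.

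Here we keep the merged graph and the initial phases of [3,5], and we put $N$ bosons with on-site interaction $U$ in each initial state. The hopping matrix can be the adjacency matrix or the Laplacian. Our contributions are the following, for sufficiently large graphs and an absolute constant $C$:

- Let an $n$-vertex graph have minimum degree at least $C\log n$, and let $N\ge n^{40}$. If $U\ge N^{Cn^4}$, one energy measurement on the uniform or degree-weighted condensate identifies the graph with probability $1-O(n^{-2})$ (Theorem 1).
- For the same graphs and the same $N$, and for every transcendental $U$, the spectrum determines the graph. This covers all large connected strongly regular graphs. For $N\ge2\cdot10^{3^n}$ no degree condition is needed (Theorem 2).
- After arbitrary graphs are padded with isolated vertices, a polynomial odd number of walkers makes the QJSD kernel complete for every transcendental $U$: it equals 1 exactly on isomorphic pairs. For very large $U$, the infinite-time kernel is close to 0 on all other pairs (Theorem 3 and Corollary 1).
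- For very large $U$, a variant is both positive definite and complete on graphs of a given order (Corollary 2).
- Completeness of the QJSD kernel requires a non-zero interaction and at least linearly many walkers (Proposition 1).

Thus polynomially many walkers, running on the merged graph, achieve the distinguishing power anticipated in [7]. We do not prove that linearly many suffice.

The idea is that the walkers label the vertices themselves, since in a typical configuration all occupation numbers are different. At strong coupling such a configuration has an energy whose expansion in $1/U$ has rational coefficients. We show that the large primes in the denominators of these coefficients reveal first the occupation numbers and then the edges. The expansion itself is standard [19,20]. Gutkin and Smilansky [21] recover a metric graph from its spectrum when its edge lengths are incommensurate, and the occupation numbers play a comparable role here on an unweighted graph.

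Section 2 introduces the walks and the kernel. Section 3 reconstructs a graph from an energy, Section 4 applies the result to graph similarity, and Section 5 lists what remains open.

## 2. Graphs and Interacting Quantum Walks

This section fixes the notation and collects the standard facts that we use. All constants in $O(\cdot)$ are absolute.

### 2.1. Graph-Theoretic Conventions

Graphs are finite, simple and undirected. A graph $X$ has vertex set $V$ with $|V|=n$, adjacency matrix $A$, degrees $d_v$ and Laplacian $L$. The hopping matrix $M$ is one of $A$, $-A$ and $L$, with the same choice for all graphs. In each case $M$ is a symmetric integer matrix, $M_{uv}^2=A_{uv}$ for $u\neq v$, and $\|M\|\le2n$.

The *merged graph* $G_1\nabla G_2$ of two graphs with disjoint vertex sets $V_1$ and $V_2$ is obtained by adding all edges between $V_1$ and $V_2$. Its minimum degree is at least $\min(|V_1|,|V_2|)$. A graph is *co-connected* if its complement is connected. Adding an isolated vertex makes any graph co-connected.

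### 2.2. Interacting Walkers on Graphs

The states of $N$ bosons on $X$ have an orthonormal basis $|a\rangle$ indexed by the set of *configurations*

$$\Omega=\Big\{a\in\mathbb Z_{\ge0}^V:\ \sum_va_v=N\Big\},\qquad|\Omega|\le(N+1)^n .$$

The Bose-Hubbard Hamiltonian is $\mathcal H_X=K+UQ$, where $U$ is real and

$$K|a\rangle=\sum_vM_{vv}a_v|a\rangle+\sum_{u\ne v}M_{uv}\sqrt{a_u(a_v+1)}\,|a-e_u+e_v\rangle, \tag{1}$$

$$Q|a\rangle=Q(a)|a\rangle,\qquad Q(a)=\frac12\sum_va_v(a_v-1). \tag{2}$$

Equivalently, $\mathcal H_X$ acts on symmetric functions of $x\in V^N$ as

$$\sum_iM^{(i)}+U\sum_{i<j}\mathbf 1[x_i=x_j], \tag{3}$$

where $M^{(i)}$ acts on the $i$-th coordinate. In particular, $\|K\|\le2nN$.

Conjugation by the diagonal matrix with entries $\prod_v\sqrt{a_v!}$ turns $K$ into an integer matrix. Hence the product of the entries of $K$ along any closed sequence of configurations is an integer.

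For a unit vector $\xi\in\mathbb C^V$, the *condensate* $|\xi\rangle^{\otimes N}$ has all the walkers in the state $\xi$. Its configuration has the multinomial distribution with probabilities $q_v=|\xi_v|^2$. We call $\xi$ *spread* if $q_v\ge n^{-3}$ for every $v$. The uniform vector is spread, and so is the normalised degree vector of a graph without isolated vertices.

Write $H_X(\varepsilon)=Q+\varepsilon K$, so that $\mathcal H_X=UH_X(1/U)$. By Rellich's theorem [19], the eigenvalues of $H_X(\varepsilon)$, with multiplicity, are the values of $|\Omega|$ real-analytic functions of $\varepsilon\in\mathbb R$. We call these functions the *branches* of $X$.

The product of $\det(z-H_X(\varepsilon))$ over all graphs on $V$ lies in $\mathbb Z[\varepsilon][z]$ and is monic in $z$. The discriminant of its square-free part is a non-zero polynomial in $\mathbb Q[\varepsilon]$. We call $U\ne0$ *generic* if $1/U$ is not a root of this discriminant. For given $n$ and $N$ all but finitely many $U$ are generic, and a transcendental $U$ is always generic.

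For generic $U$, two branches of graphs on $V$ that agree at $1/U$ follow the same simple root near that point. They are therefore identical.

### 2.3. From Interacting Walks to a Similarity Measure

A walk started in the state $\Psi$ has the time-averaged density matrices

$$\rho_T=\frac1T\int_0^Te^{-i\mathcal Ht}|\Psi\rangle\langle\Psi|e^{i\mathcal Ht}\,\mathrm dt,\qquad\rho_\infty=\sum_\lambda P_\lambda|\Psi\rangle\langle\Psi|P_\lambda , \tag{4}$$

where the $P_\lambda$ are the spectral projectors of $\mathcal H$. For every $T\in(0,\infty]$, the support of $\rho_T$ is the span of the vectors $\mathcal H^j\Psi$, $j\ge0$.

Let $S$ be the von Neumann entropy in bits, and let $QJSD(\rho,\sigma)=S(\frac{\rho+\sigma}2)-\frac12S(\rho)-\frac12S(\sigma)$. This divergence equals 1 exactly when the two supports are orthogonal, and it satisfies [22,23]

$$0\le QJSD(\rho,\sigma)\le\tfrac12\|\rho-\sigma\|_1 . \tag{5}$$

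Given $G_1$ and $G_2$, let $X=G_1\nabla G_2$ and, with degrees taken in $X$, define

$$|\psi^\pm\rangle=\frac{\sum_{u\in V_1}d_u|u\rangle\pm\sum_{v\in V_2}d_v|v\rangle}{(\sum_{v\in V}d_v^2)^{1/2}},\qquad|\Psi^\pm\rangle=|\psi^\pm\rangle^{\otimes N}. \tag{6}$$

Let $\rho^\pm_T$ be the corresponding averages under $\mathcal H_X$. The $N$-walker kernel is

$$k_T(G_1,G_2)=QJSD(\rho_T^-,\rho_T^+). \tag{7}$$

For $N=1$ the interaction vanishes and this is the kernel of [3,5]. The description of the supports shows that, for every $T\in(0,\infty]$,

$$k_T(G_1,G_2)=1\iff\langle\Psi^+|\mathcal H_X^j|\Psi^-\rangle=0\ \text{ for all }j\ge0. \tag{8}$$

## 3. Graph Reconstruction from a Single Energy

We now consider one graph $X$, with $n,N\ge2$. We attach five rational numbers to a configuration and show that they can be read from the energy. We then decode the graph from these numbers, under conditions that almost every configuration satisfies.

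### 3.1. The Strong-Coupling Expansion

A *move* is a non-zero vector $h\in\mathbb Z^V$ whose entries sum to zero, and its *length* is $\|h\|_1/2$. Its *gap* at $a$ is the integer

$$\ell_h(a)=Q(a)-Q(a+h)=-h\cdot a-\tfrac12\|h\|_2^2 . \tag{9}$$

Two gaps will be used repeatedly. One belongs to the hop of a walker from $u$ to $v$, and the other to the departure of two walkers from $v$ to distinct vertices $u$ and $w$:

$$\ell_{uv}=a_u-a_v-1,\qquad\ell_{v;uw}=2a_v-a_u-a_w-3 . \tag{10}$$

There are at most $n^4$ moves of length at most 2, and their gaps have absolute value at most $2N+4$.

Call $a$ *non-resonant* if all moves of length at most 4 have non-zero gap. For such an $a$, let $R$ be the diagonal operator with entry $1/\ell_h(a)$ at $a+h$ for these moves, and with all other entries zero. Starting from $\phi_0=|a\rangle$ and $\theta_0=Q(a)$, define for $1\le j\le4$

$$\theta_j=\langle a|K|\phi_{j-1}\rangle,\qquad\phi_j=R\Big(K\phi_{j-1}-\sum_{i=1}^j\theta_i\phi_{j-i}\Big). \tag{11}$$

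This is the Rayleigh-Schrödinger recursion. The vector in parentheses is orthogonal to $|a\rangle$ and is supported within $j$ hops of $a$, so it equals $(\theta_0-Q)\phi_j$. Put $\theta(\varepsilon)=\sum_{j\le4}\theta_j\varepsilon^j$ and $\phi(\varepsilon)=\sum_{j\le4}\varepsilon^j\phi_j$. Then all terms of degree at most 4 in $(H_X(\varepsilon)-\theta(\varepsilon))\phi(\varepsilon)$ vanish.

The numbers $\theta_0$ and $\theta_1$ are integers. With $K'=K-\theta_1I$, the recursion gives

$$\begin{aligned}\theta_2&=\langle a|KRK|a\rangle=\sum_{u\ne v}A_{uv}\frac{a_u(a_v+1)}{\ell_{uv}},\\ \theta_3&=\langle a|KRK'RK|a\rangle,\\ \theta_4&=\langle a|KRK'RK'RK|a\rangle-\theta_2\langle a|KR^2K|a\rangle .\end{aligned} \tag{12}$$

When these products are expanded over intermediate configurations, each term is an integer divided by at most three gaps of moves of length at most 2.

We call $\theta(X,a)=(\theta_0,\dots,\theta_4)\in\mathbb Q^5$ the *signature* of $a$. Its *window* is the interval of radius $\varepsilon^{9/2}$ centred at $\theta(\varepsilon)$. We write $\Pi_\theta$ for the spectral projector of $H_X(\varepsilon)$ onto this window.

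**Lemma 1.** *There is an absolute constant $C_0$ such that the following hold for $0<\varepsilon\le N^{-C_0n^4}$.*

*(a) Distinct signatures have disjoint windows, even when they come from different graphs on $V$.*

*(b) If $a$ is non-resonant with signature $\theta$, then $\|(I-\Pi_\theta)|a\rangle\|\le\varepsilon^{1/4}\le1/(N|\Omega|)$.*

*Moreover:*

*(c) The number of branches of $X$ with fourth-order Taylor polynomial $\theta(\varepsilon)$ at $0$ is at least the number of non-resonant configurations with signature $\theta$.*

**Proof.** Since $\|R\|\le1$, the quantities $|\theta_j|$ and $\|\phi_j\|$ are at most $(nN)^{O(1)}$. The denominators of the $\theta_j$ are at most $(2N+4)^{3n^4}$. If two signatures first differ in coordinate $j\le4$, the distance between their centres is therefore at least

$$\varepsilon^j\big(N^{-O(n^4)}-\varepsilon(nN)^{O(1)}\big).$$

This exceeds $2\varepsilon^{9/2}$ when $C_0$ is large, which proves (a).

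We have $\|(H_X(\varepsilon)-\theta(\varepsilon))\phi(\varepsilon)\|\le(nN)^{O(1)}\varepsilon^5$. The spectral theorem then gives $\|(I-\Pi_\theta)\phi(\varepsilon)\|\le(nN)^{O(1)}\varepsilon^{1/2}$. As $\|\phi(\varepsilon)-|a\rangle\|\le(nN)^{O(1)}\varepsilon$, we obtain (b) for large $C_0$.

For (c), let $\varepsilon\to0$. By (b), the vectors $\Pi_\theta|a\rangle$ with $\theta(X,a)=\theta$ eventually become linearly independent. On the other hand, every branch with a different Taylor polynomial eventually leaves the window. $\square$

### 3.2. Decoding the Signature

Let $\mathcal P$ be the set of primes in $(N^{1/4},N^{1/3}]$. An integer is *tagged* if it is divisible by a prime in $\mathcal P$. We write $\operatorname{den}(t)$ for the reduced denominator of a rational number $t$. Congruences modulo $p$ are understood in the ring of rationals whose denominator is prime to $p$.

A configuration $a$ is *regular* if it satisfies three conditions, none of which involves the graph.

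- **(R1)** It is non-resonant and its entries are distinct.
- **(R2)** No prime in $\mathcal P$ divides two entries of the following list: the gaps $\ell_h(a)$ of all moves of length at most 2, and the numbers $a_v-1$, $a_v$, $a_v+1$ for $v\in V$.
- **(R3)** Let $x\in[0,N+1]$ be any integer that is not of the form $a_v$ or $a_v+1$. Then at most 120 primes $p\in\mathcal P$ satisfy $p\mid\ell_{uv}$ and $x^2\equiv a_u^2\pmod p$ for some $u\ne v$.

The move $j(e_v-e_u)$ has gap $j(a_u-a_v-j)$. Thus (R1) implies that any two entries of $a$ differ by at least 5.

A regular configuration is *rich for $X$* if it satisfies two further conditions.

- **(R4)** Every vertex $v$ has more than 120 neighbours $u$ with $\ell_{vu}$ tagged, and more than 120 neighbours $u$ with $\ell_{uv}$ tagged.
- **(R5)** For every vertex $v$ and every neighbour $w$ of $v$, there is another neighbour $u$ of $v$ with $\ell_{v;uw}$ tagged.

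The next lemma explains what a prime in a denominator tells us. It uses the rational number

$$W=\frac{\theta_2^4}{\theta_3^2-\theta_2\theta_4}. \tag{13}$$

**Lemma 2.** *Let $a$ be regular, $\theta=\theta(X,a)$ and $p\in\mathcal P$.*

*(a) The prime $p$ divides $\operatorname{den}(\theta_2)$ if and only if $p\mid\ell_{uv}$ for some adjacent $u,v$. In that case $W$ is defined and $W\equiv a_u^2\equiv(a_v+1)^2\pmod p$.*

*(b) Suppose that $p\mid\ell_{v;uw}$, with $u,v,w$ distinct. Then $p$ divides $\operatorname{den}(\theta_4)$ if and only if $v$ is adjacent to both $u$ and $w$.*

**Proof.** (a) If $p$ divides no such gap, it does not divide $\operatorname{den}(\theta_2)$, by Equation (12). Otherwise put

$$\ell=\ell_{uv},\qquad\omega=a_u(a_v+1),\qquad b=a-e_u+e_v,\qquad\tau=\langle b|K'|b\rangle\in\mathbb Z.$$

By (R2), $\omega$ and all the other gaps in Equation (12) are prime to $p$. The highest power of $\ell$ in a denominator occurs only when every intermediate configuration equals $b$. Therefore, modulo $p$,

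$$\ell\theta_2\equiv\omega,\qquad\ell^2\theta_3\equiv\omega\tau,\qquad\ell^3\theta_4\equiv\omega\tau^2-\omega^2. \tag{14}$$

The first congruence shows that $p\mid\operatorname{den}(\theta_2)$. Together, the three give $\ell^4(\theta_3^2-\theta_2\theta_4)\equiv\omega^3\not\equiv0$. Hence $W$ is defined and $W\equiv\omega$. Finally, $p\mid\ell$ means that $a_u\equiv a_v+1$.

(b) Let $b=a+e_u+e_w-2e_v$. By (R2), $p$ does not divide $a_v(a_v-1)$, so $a_v\ge2$ and $b\in\Omega$. Also by (R2), $p$ occurs in a denominator of $\theta_4$ only when $b$ is the middle configuration of $\langle a|KRK'RK'RK|a\rangle$.

The only way to reach $b$ in two hops is to perform $v\to u$ and $v\to w$, in either order. The terms through $b$ therefore sum to

$$\frac{\langle b|KRK|a\rangle^2}{\ell_{v;uw}}=A_{vu}A_{vw}\,\frac{a_v(a_v-1)(a_u+1)(a_w+1)}{\ell_{v;uw}}\left(\frac{\ell_{v;uw}+1}{\ell_{vu}\ell_{vw}}\right)^2, \tag{15}$$

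where we used $\ell_{vu}+\ell_{vw}=\ell_{v;uw}+1$. This is zero unless both edges are present. If they are, every factor other than $1/\ell_{v;uw}$ is a unit modulo $p$. $\square$

We can now associate a graph $\mathcal D(\theta)$ to any $\theta\in\mathbb Q^5$. If $W$ is undefined, $\mathcal D(\theta)$ has no vertices. Otherwise we proceed in three steps.

1. Mark an integer $x\in[0,N+1]$ if more than 120 primes $p\in\mathcal P$ divide $\operatorname{den}(\theta_2)$ and satisfy $W\equiv x^2\pmod p$.
2. Take as vertices the integers $x$ such that both $x$ and $x+1$ are marked.
3. For distinct vertices $x,x',x''$, insert the edge $\{x,x'\}$ whenever a prime in $\mathcal P$ divides both $2x-x'-x''-3$ and $\operatorname{den}(\theta_4)$.

For a regular $a$, let $X[a]$ be the copy of $X$ in which each vertex $v$ is renamed $a_v$.

**Lemma 3.** *If $a$ is regular, then $\mathcal D(\theta(X,a))$ is a subgraph of $X[a]$. If $a$ is rich for $X$, the two graphs are equal.*

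**Proof.** By Lemma 2(a) and (R3), every marked integer has the form $a_v$ or $a_v+1$. Since the entries of $a$ differ by at least 5, every decoded vertex is some $a_v$. By Lemma 2(b), every decoded edge is an edge of $X[a]$.

Now let $a$ be rich. The tagged gaps in (R4) have distinct prime factors in $\mathcal P$, by (R2). Lemma 2(a) then shows that every $a_v$ and every $a_v+1$ is marked, so all vertices are found. By (R5) and Lemma 2(b), all edges are found. $\square$

### 3.3. Typical Configurations

It remains to show that rich configurations are the rule.

**Lemma 4.** *There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. Let $X$ have minimum degree at least $\delta$. Let $a$ be uniform on $\Omega$, or let it be the configuration of a spread condensate. Then the probability that $a$ is not rich for $X$ is at most*

$$\eta(n,N,\delta)=C_1\big(n^8N^{-1/4}+n^2e^{-c_1\delta}\big). \tag{16}$$

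**Proof.** We may assume $\eta<1$. By choosing $C_1$ large, we may then assume that $\delta$, $n$ and $N/n^{32}$ exceed any fixed constant.

*Revealing the coordinates.* In the multinomial case, let $\mathcal B$ be the event that $a_v<Nq_v/2$ for some $v$. The Chernoff bound gives $\Pr(\mathcal B)\le ne^{-N/(8n^3)}$. In the uniform case, let $\mathcal B$ be the event that $a_v<\sqrt N$ for some $v$. Each value of $a_v$ has probability at most $n/N$, so $\Pr(\mathcal B)=O(n^2N^{-1/2})$. Both bounds are $O(n^8N^{-1/4})$.

We reveal coordinates one at a time, always leaving at least one unrevealed. A history is *safe* if it extends to a configuration outside $\mathcal B$. After a safe history, the next coordinate $a_v$ has the following conditional law.

- In the multinomial case, let $q'$ be the total weight of the other unrevealed vertices. The law is binomial, with at least $N(q_v+q')/2$ trials and success probability $q_v/(q_v+q')$. Its variance is at least $N/(4n^3)$, so its atoms are $O(n^{3/2}N^{-1/2})$.
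- In the uniform case, $r\ge\sqrt N$ walkers remain on $j\ge2$ vertices. The probability that $a_v=t$ is $\binom{r-t+j-2}{j-2}/\binom{r+j-1}{j-1}$ for $0\le t\le r$. This is non-increasing in $t$ and at most $n/\sqrt N$.

In both cases the law is unimodal, with atoms at most $N^{-1/3}/2$. The superlevel sets of a unimodal law are intervals, and an interval meets any two residue classes equally often, up to one element. The probabilities of two residue classes thus differ by at most the largest atom. For every $p\in\mathcal P$ and every residue $t$, it follows that

$$\frac1{2p}\le\Pr(a_v\equiv t\bmod p\mid\text{safe history})\le\frac2p. \tag{17}$$

Outside $\mathcal B$ all histories are safe. The bounds for (R1)–(R3) below refer to the relevant events intersected with the complement of $\mathcal B$.

*Condition (R1).* This excludes $O(n^8)$ non-trivial linear equations, each involving at most eight coordinates. By revealing these coordinates, we see that each equation holds with probability at most $N^{-1/3}$.

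*Condition (R2).* The entries of the list are affine functions of $a$ with bounded integer coefficients. If two of them have proportional linear parts, some bounded integer combination of them is a non-zero bounded constant. This is clear for $a_v-1$, $a_v$ and $a_v+1$. For gaps it follows from

$$\ell_{th}-t\ell_h=-\tfrac12t(t-1)\|h\|_2^2,\qquad t\ne0,1 .$$

The linear part of a gap is never proportional to a single coordinate. Hence no $p\in\mathcal P$ divides two entries with proportional linear parts.

For any other pair, the linear parts have a non-zero $2\times2$ minor. It is bounded, and so invertible modulo $p$. Reveal the two corresponding coordinates after the other coordinates involved. Their residues are then forced, so $p$ divides both entries with probability at most $4/p^2$. Summing over $p$ and over the $O(n^8)$ pairs gives $O(n^8N^{-1/4})$.

*Condition (R3).* A non-zero integer has at most 4 prime factors in $\mathcal P$ if its absolute value is at most $2N+4$. It has at most 8 if its absolute value is at most $(N+1)^2$.

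Suppose that (R1) holds and that (R3) fails for $x$. An unordered pair $\{u,v\}$ accounts for at most 8 of the offending primes, so at least 16 pairs are involved. These pairs contain a forest with six edges, because a graph whose spanning forest has at most five edges has at most 15 edges. Each edge of the forest comes with an orientation $(u,v)$ and a prime $p\in\mathcal P$ such that

$$a_u\equiv a_v+1,\qquad x^2\equiv a_u^2\equiv(a_v+1)^2\pmod p. \tag{18}$$

Fix $x$ and the oriented forest. Root its components, and reveal each parent before its children. Once the parent of an edge is revealed, we know one of the integers $x^2-a_u^2$ and $x^2-(a_v+1)^2$. On the event in question this integer is non-zero, so at most 8 primes can satisfy Equation (18). Each of them fixes the residue of the child. By Equation (17), every edge therefore contributes a factor of at most $16N^{-1/4}$. A union bound over $x$ and the oriented forest gives

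$$(N+2)\,n^{12}\,(16N^{-1/4})^6=O(n^{12}N^{-1/2})=O(n^8N^{-1/4}).$$

*Conditions (R4) and (R5).* Consider one of $\ell_{vu}$, $\ell_{uv}$ and $\ell_{v;uw}$, after a safe history that has revealed all its variables except $a_u$. The coefficient of $a_u$ is $\pm1$. Let $Z$ be the number of its prime factors in $\mathcal P$, with $Z=0$ if the gap vanishes. By Equation (17) and Mertens' theorem,

$$\mathbb EZ\ge\frac12\sum_{p\in\mathcal P}\frac1p-|\mathcal P|N^{-1/3}=\frac12\ln\frac43-o(1)\ge\frac18 .$$

Since $Z\le4$, the gap is tagged with conditional probability at least $1/32$.

For (R4), reveal $a_v$ and then the coordinates of $\delta-2$ neighbours of $v$. For (R5), reveal $a_v$ and $a_w$, and then the coordinates of $\delta-2$ other neighbours of $v$. Count a step as a success if its gap is tagged or if the preceding history is unsafe. The number of successes stochastically dominates a binomial variable with parameters $\delta-2$ and $1/32$. It is thus at most 120 with probability $O(e^{-c_1\delta})$, for an absolute $c_1>0$. Outside $\mathcal B$ every success is a tagged gap. Summing over $v$ and $w$ completes the proof. $\square$

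For $N\ge n^{40}$ and $\delta\ge(4/c_1)\ln n$, Equation (16) gives $\eta=O(n^{-2})$. We have not tried to optimise the exponent.

### 3.4. Reconstruction Theorems

The four lemmas show that one measurement outcome is enough to recover the graph.

**Theorem 1.** *Let $U\ge N^{C_0n^4}$. There is a rule that assigns a graph to each real number, depends only on $n$, $N$ and $U$, and has the following property. Let $X$ be an $n$-vertex graph of minimum degree at least $\delta$, and measure $\mathcal H_X$ once on a spread condensate. With probability at least $1-4\eta(n,N,\delta)$, the rule maps the outcome to a graph isomorphic to $X$.*

**Proof.** Let $\varepsilon=1/U$. Map $\lambda$ to $\mathcal D(\theta)$ if $\lambda/U$ lies in the window of a signature $\theta$ of some graph on $V$, and to an arbitrary graph otherwise. This is well defined by Lemma 1(a).

Let $\Pi$ be the sum of the $\Pi_\theta$ over the signatures of the configurations that are rich for $X$. By Lemma 3, the outcomes in these windows are decoded correctly. By Lemma 4, the part of the condensate $\Psi$ outside the rich configurations has norm at most $\sqrt\eta$. Lemma 1(b) then gives $\|(I-\Pi)\Psi\|\le\sqrt\eta+1/N\le2\sqrt\eta$. $\square$

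The large value of $U$ serves to control the eigenvectors. Statements about eigenvalues alone extend to every generic $U$, such as $U=\pi$, by analytic continuation.

**Theorem 2.** *Let $U$ be generic.*

*(a) There is a rule, depending only on $n$, $N$ and $U$, with the following property. For every $n$-vertex graph $X$ of minimum degree at least $\delta$, it maps at least a fraction $1-\eta(n,N,\delta)$ of the eigenvalues of $\mathcal H_X$, counted with multiplicity, to a graph isomorphic to $X$.*

*(b) If in addition $\eta(n,N,\delta)<1/2$, then every graph $Y$ such that $\mathcal H_Y$ and $\mathcal H_X$ have the same spectrum, with multiplicities, is isomorphic to $X$. No degree condition is imposed on $Y$.*

*(c) If $N\ge2\cdot10^{3^n}$, then for every $n$-vertex graph $X$ the Hamiltonian $\mathcal H_X$ has an eigenvalue that is not an eigenvalue of $\mathcal H_Y$ for any $n$-vertex graph $Y\not\cong X$.*

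**Proof.** (a) As $U$ is generic, an eigenvalue $\lambda$ determines a unique branch with value $\lambda/U$ at $1/U$, among the branches of all graphs on $V$. Apply $\mathcal D$ to the first five Taylor coefficients of this branch, whenever they are rational. The claim follows from Lemmas 1(c) and 3 and the uniform case of Lemma 4.

(b) The dimension $|\Omega|$ determines $n$, so we may take $Y$ on the vertex set $V$. By genericity, $X$ and $Y$ have the same multiset of branches.

More than half of all configurations are rich for $X$, and hence regular. By Lemma 1(c), more than half of the branches carry a signature $\theta(X,a)$ with $a$ rich for $X$. Likewise, more than half carry a signature $\theta(Y,b)$ with $b$ regular. Some signature is therefore of both kinds, and Lemma 3 shows that $X[a]$ is a subgraph of $Y[b]$.

The branches also determine $\operatorname{tr}H_X(\varepsilon)$ and $\operatorname{tr}H_X(\varepsilon)^2$, and thus $\operatorname{tr}K$ and $\operatorname{tr}K^2$. Let $E$ be the edge set and fix $u\ne v$. For $M=L$ we have $\operatorname{tr}K=2|E|\sum_{a\in\Omega}a_v$, while for $M=\pm A$ we have $\operatorname{tr}K^2=2|E|\sum_{a\in\Omega}a_u(a_v+1)$. So $X$ and $Y$ have the same number of edges, and they are isomorphic.

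(c) Take $V=\{1,\dots,n\}$, and let $a_i=10^{3^i}$ for $i<n$ and $a_n=N-\sum_{i<n}a_i$. Then $a_1\ge1000$ and $a_{i+1}\ge a_i^3$ for all $i<n$.

We first show that $Q(b)=Q(a)$ forces $b\in\Omega$ to be a permutation of $a$. Put $r=N-a_n$ and $r'=N-\max_vb_v$. Since $r\le2a_{n-1}$, we have $8r^2<N$. The inequalities

$$N(N-r')\ge\sum_v b_v^2=\sum_v a_v^2\ge N^2-2Nr$$

give $r'\le2r$. We can therefore write $\sum_v a_v^2=N^2-2Nr+t$ and $\sum_v b_v^2=N^2-2Nr'+t'$ with $0\le t,t'\le8r^2$. This forces $r=r'$. Remove the largest entry from both vectors and repeat the argument.

It follows that all $n!$ permutations of $a$ are non-resonant. For any graph $Y$, exactly $n!$ branches take the value $Q(a)$ at $0$. By Lemma 1(c), each of them carries the signature of a permutation of $a$.

An edge between vertices with occupation numbers $a_i$ and $a_j$, where $i<j$, contributes $1+\gamma_{ij}$ to $\theta_2$, with

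$$\gamma_{ij}=\frac{2a_ia_j+a_i+a_j+1}{(a_j-a_i)^2-1}\in\Big[\frac{2a_i}{a_j},\frac{3a_i}{a_j}\Big]. \tag{19}$$

The ratios $a_i/a_j$ are at most $10^{-6}$, and any two of them differ by a factor of at least $10^6$. The subset sums of the $\gamma_{ij}$ are thus distinct and smaller than 1. Hence the fractional part of $\theta_2$ determines which pairs of occupation numbers are adjacent.

Now take a branch of $X$ with signature $\theta(X,a)$. If the corresponding eigenvalue of $\mathcal H_X$ is an eigenvalue of $\mathcal H_Y$, then by genericity this branch is also a branch of $Y$. Its coefficient $\theta_2$ then yields an isomorphism between $X$ and $Y$. $\square$

A connected strongly regular graph has diameter at most 2, and hence degree at least $\sqrt{n-1}$. For large $n$, parts (a) and (b) therefore apply to all such graphs with $N=n^{40}$.

## 4. Graph Similarity from Interacting Quantum Walks

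The polynomial bounds of Section 3 require every vertex to have many neighbours. The merged graph supplies them, however sparse the two input graphs are.

### 4.1. Kernel Properties

The amplitudes of $\Psi^+$ and $\Psi^-$ at a configuration $a$ differ only by the sign

$$s(a)=(-1)^{\sum_{v\in V_2}a_v}. \tag{20}$$

For non-isomorphic co-connected graphs, we will see that the energy determines this sign on rich configurations. Time averaging then erases the difference between the two walks.

**Theorem 3.** *Let $G_1$ and $G_2$ be co-connected graphs with $n_1$ and $n_2$ vertices. Let $N\geq 3$ be odd, and put $n=n_1+n_2$ and $\eta=\eta(n,N,\min(n_1,n_2))$.*

*(a) If $G_1\cong G_2$, then $k_T(G_1,G_2)=1$ for every $U$ and every $T\in(0,\infty]$.*

*(b) If $G_1\not\cong G_2$ and $U\ge N^{C_0n^4}$, then $k_\infty(G_1,G_2)\le4\sqrt\eta$.*

*(c) If $G_1\not\cong G_2$ and $\eta<1/16$, then $k_T(G_1,G_2)<1$ for every $T\in(0,\infty]$ and every real $U$ outside a finite set of algebraic numbers.*

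**Proof.** (a) This is the symmetry argument of [3]. An isomorphism and its inverse define an automorphism of $X=G_1\nabla G_2$ that exchanges the two sides. It commutes with $\mathcal H_X$, fixes $\Psi^+$, and multiplies $\Psi^-$ by $(-1)^N=-1$. Equation (8) applies.

(b) Let $a$ and $b$ be rich for $X$ and have the same signature. By Lemma 3, $X[a]=X[b]$. The permutation $\sigma$ defined by $b_{\sigma(v)}=a_v$ is therefore an automorphism of $X$. It permutes the connected components of the complement of $X$, which are $V_1$ and $V_2$. It cannot exchange them, because $G_1\not\cong G_2$. Hence $s(a)=s(b)$.

By Lemma 1(a), we can thus define a function $f:\mathbb R\to\{\pm1\}$ that equals $s(a)$ on the window of every rich configuration $a$, and equals 1 elsewhere. Let $\Sigma=f(H_X(1/U))$. This unitary operator is a scalar on each eigenspace of $\mathcal H_X$. By Equation (4), the states $\Sigma\Psi^+$ and $\Psi^+$ have the same infinite-time average.

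For rich $a$, Lemma 1(b) gives $\|\Sigma|a\rangle-s(a)|a\rangle\|\le2/(N|\Omega|)$. The vectors $\psi^\pm$ are spread, so by Lemma 4 the parts of $\Psi^\pm$ outside the rich configurations have norm at most $\sqrt\eta$. Consequently,

$$\|\Sigma\Psi^+-\Psi^-\|\le\frac2N+2\sqrt\eta\le4\sqrt\eta. \tag{21}$$

The trace distance of two pure states is at most the distance between their vectors, and time averaging does not increase it. Thus $\frac12\|\rho^+_\infty-\rho^-_\infty\|_1\le4\sqrt\eta$, and Equation (5) gives the claim.

(c) By Equations (3) and (6), each $\langle\Psi^+|\mathcal H_X^j|\Psi^-\rangle$ is a polynomial in $U$ with rational coefficients. By (b) and Equation (8), at least one of these polynomials is non-zero. Away from its roots, Equation (8) gives $k_T<1$ for every $T$. $\square$

Padding extends the result to arbitrary input graphs. For graphs with at most $m$ vertices, let $\tilde k_T(G_1,G_2)$ be the kernel computed after adding $m$ isolated vertices to each of them. Put

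$$\beta=4\sqrt{\eta(4m,N,m)}=O\big(m^4N^{-1/8}+me^{-c_1m/2}\big). \tag{22}$$

**Corollary 1.** *Let $m$ be sufficiently large and let $N\ge(4m)^{40}$ be odd, so that $\beta=O(1/m)$. The following hold for all graphs with at most $m$ vertices.*

*(a) For every transcendental $U$ and every $T\in(0,\infty]$, we have $\tilde k_T(G_1,G_2)=1$ if and only if $G_1\cong G_2$.*

*(b) For $U\ge N^{C_0(4m)^4}$, the kernel $\tilde k_\infty$ equals 1 on isomorphic pairs and is at most $\beta$ on all other pairs. Its Gram matrix on any collection of at most $1/\beta$ graphs is positive semi-definite.*

**Proof.** The padded graphs are co-connected and have between $m$ and $2m$ vertices. They are isomorphic exactly when the original graphs are, so Theorem 3 applies. In (b), the Gram matrix of pairwise non-isomorphic graphs is symmetric and diagonally dominant, with unit diagonal. Isomorphic copies only repeat rows and columns. $\square$

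By Equation (22), polynomially many walkers give a valid Gram matrix on any data set of polynomial size. This needs no zero-sum constraint on the initial states, so the phases that are disturbed in [5] remain intact.

We can also obtain a kernel whose Gram matrices are all positive semi-definite. To do so we compare two energy distributions with the classical Jensen-Shannon divergence $CJSD$, following the form of the positive definite kernel in [5]. For an $m$-vertex graph $G$, let $\mu_G$ be the energy distribution of the uniform condensate on $G\nabla\overline{K_m}$, where $\overline{K_m}$ is the edgeless graph on $m$ vertices.

**Corollary 2.** *Let $m$ be sufficiently large, $N\ge(2m)^{40}$ and $U\ge N^{C_0(2m)^4}$. Then*

$$\kappa(G_1,G_2)=1-CJSD(\mu_{G_1},\mu_{G_2})$$

*is a positive definite kernel on $m$-vertex graphs. It equals 1 on isomorphic pairs and is $O(m^{-2}\log m)$ on all other pairs.*

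**Proof.** The function $1-CJSD$ is a positive definite kernel on probability distributions [24], and isomorphic graphs have the same distribution.

If $G_1\not\cong G_2$, then $G_1\nabla\overline{K_m}\not\cong G_2\nabla\overline{K_m}$, as one sees by taking complements. Choose $i\in\{1,2\}$ uniformly and draw a sample from $\mu_{G_i}$. The value of $\kappa$ is the conditional entropy of $i$ given the sample. By Theorem 1, the sample determines $i$ with error probability $O(m^{-2})$. Fano's inequality gives the bound. $\square$

### 4.2. Necessary Resources

Neither the interaction nor the growth of the number of walkers can be dispensed with. The second part of the next statement adapts the obstruction of Smith [10] to the merged graph.

**Proposition 1.** *(a) If $U=0$ or $N=1$, then $k_T(G_1,G_2)=1$ for any two regular graphs of the same order and degree.*

*(b) There is an absolute constant $c>0$ such that, for infinitely many $m$, two non-isomorphic $m$-vertex graphs satisfy $k_T=\tilde k_T=1$ for all odd $N\le cm$, all $U$ and all $T$.*

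**Proof.** (a) The vectors $\psi^\pm$ are orthogonal eigenvectors of $M$. Hence $\Psi^\pm$ are orthogonal eigenvectors of $\mathcal H_X=K$, and Equation (8) applies.

(b) Cai, Fürer and Immerman [14] construct, for infinitely many $m$, non-isomorphic $m$-vertex graphs $G_1,G_2$ that agree on all sentences of counting logic with at most $cm+1$ variables. Equivalently, Duplicator wins the bijective game with $N+1$ pebbles on them whenever $N\le cm$ [25]. This remains true after padding, so the following argument covers both kernels.

By playing her strategy on each side, Duplicator also wins between the two coloured graphs $(X,V_1,V_2)$ and $(X,V_2,V_1)$. For $x,y\in V^N$, write $x\sim y$ if $(x,y)$ is a winning position. Such tuples have the same equality pattern and the same degrees, and their corresponding entries lie on opposite sides. Hence $\Psi^+(x)=\Psi^+(y)$ and $\Psi^-(x)=-\Psi^-(y)$.

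The spare pebble provides a bijection $g$ of $V$ with $M_{x_iv}=M_{y_ig(v)}$ for all $i$ and $v$. Replacing $x_i$ by $v$ and $y_i$ by $g(v)$ gives another winning position. By Equation (3), $\mathcal H_X$ therefore preserves the property that $F(x)=-F(y)$ whenever $x\sim y$.

Placing the $N$ pebbles in turn yields a bijection $x\mapsto y$ of $V^N$ with $x\sim y$. Summing over this bijection shows that $\langle\Psi^+|\mathcal H_X^j|\Psi^-\rangle$ equals its own negative. Equation (8) finishes the proof. $\square$

### 4.3. Kernel Computation

For polynomial $N$, the state of the walkers fits in $O(n\log n)$ qubits, and the required value of $U$ has polynomially many digits. Even so, we do not obtain an efficient algorithm. Our decoding rule needs the energy to exponential precision. Moreover, an outcome yields a randomly labelled copy of the graph and not a canonical form.

Indeed, Corollary 1(b) shows that approximating $\tilde k_\infty$ to additive error $1/3$, with $N$ and $U$ part of the input, is at least as hard as graph isomorphism. An efficient extension of the energy-sampling procedure of [5] to this regime would thus give a polynomial-time quantum isomorphism test.

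## 5. Conclusions

We have shown that interference on the merged graph can tell any two non-isomorphic graphs apart, once the inputs are padded and the walkers interact with a suitable strength. The number of walkers needed is at least linear and at most polynomial in the size of the graphs. At very strong coupling, the infinite-time kernel approaches the indicator function of isomorphism. The underlying reason is that, when the minimum degree is at least a constant multiple of $\log n$, a typical Bose-Hubbard eigenvalue encodes the whole graph in its first few perturbative coefficients.

Three questions are left open. The first is whether linearly many walkers suffice, as conjectured in [7]. The second is whether polynomially many walkers determine every sparse graph from its own spectrum, without merging, where our bound is doubly exponential. The third concerns moderate interaction strengths. There we know that non-isomorphic graphs have similarity below 1, but we have no useful lower bound on the gap.

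## References

1. Gärtner, T.; Flach, P.; Wrobel, S. On graph kernels: Hardness results and efficient alternatives. In *Learning Theory and Kernel Machines*; Springer: Berlin, Germany, 2003; pp. 129–143.
2. Shervashidze, N.; Schweitzer, P.; van Leeuwen, E.J.; Mehlhorn, K.; Borgwardt, K.M. Weisfeiler-Lehman graph kernels. *J. Mach. Learn. Res.* **2011**, *12*, 2539–2561.
3. Rossi, L.; Torsello, A.; Hancock, E.R. Measuring graph similarity through continuous-time quantum walks and the quantum Jensen-Shannon divergence. *Phys. Rev. E* **2015**, *91*, 022815.
4. Majtey, A.P.; Lamberti, P.W.; Prato, D.P. Jensen-Shannon divergence as a measure of distinguishability between mixed quantum states. *Phys. Rev. A* **2005**, *72*, 052310.
5. Minello, G.; Rossi, L.; Torsello, A. Can a quantum walk tell which is which? A study of quantum walk-based graph similarity. *Entropy* **2019**, *21*, 328.
6. Rudolph, T. Constructing physically intuitive graph invariants. *arXiv* **2002**, arXiv:quant-ph/0206068.
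7. Shiau, S.-Y.; Joynt, R.; Coppersmith, S.N. Physically-motivated dynamical algorithms for the graph isomorphism problem. *Quantum Inf. Comput.* **2005**, *5*, 492–506.
8. Gamble, J.K.; Friesen, M.; Zhou, D.; Joynt, R.; Coppersmith, S.N. Two-particle quantum walks applied to the graph isomorphism problem. *Phys. Rev. A* **2010**, *81*, 052313.
9. Rudinger, K.; Gamble, J.K.; Wellons, M.; Bach, E.; Friesen, M.; Joynt, R.; Coppersmith, S.N. Noninteracting multiparticle quantum random walks applied to the graph isomorphism problem for strongly regular graphs. *Phys. Rev. A* **2012**, *86*, 022334.
10. Smith, J. k-Boson quantum walks do not distinguish arbitrary graphs. *arXiv* **2010**, arXiv:1004.0206.
11. Alzaga, A.; Iglesias, R.; Pignol, R. Spectra of symmetric powers of graphs and the Weisfeiler-Lehman refinements. *J. Comb. Theory Ser. B* **2010**, *100*, 671–682.
12. Barghi, A.R.; Ponomarenko, I. Non-isomorphic graphs with cospectral symmetric powers. *Electron. J. Comb.* **2009**, *16*, R120.
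13. Kasture, S.; Acheche, S.; Henriet, L.; Henry, L.-P. Multiparticle quantum walks for distinguishing hard graphs. *arXiv* **2025**, arXiv:2501.03683.
14. Cai, J.-Y.; Fürer, M.; Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* **1992**, *12*, 389–410.
15. Brádler, K.; Friedland, S.; Izaac, J.; Killoran, N.; Su, D. Graph isomorphism and Gaussian boson sampling. *Spec. Matrices* **2021**, *9*, 166–196.
16. Beasley, S.; Montanaro, A. Testing graph isomorphism using simple quantum circuits. *arXiv* **2026**, arXiv:2610.19962.
17. Vinci, W.; Markström, K.; Boixo, S.; Roy, A.; Spedalieri, F.M.; Warburton, P.A.; Severini, S. Hearing the shape of the Ising model with a programmable superconducting-flux annealer. *Sci. Rep.* **2014**, *4*, 5703.
18. Djellabi, M.; Henry, L.-P. On the expressive power of the transverse-field Ising model for graph learning. *arXiv* **2026**, arXiv:2608.17750.
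19. Kato, T. *Perturbation Theory for Linear Operators*, 2nd ed.; Springer: Berlin, Germany, 1976; Chapter II.
20. Freericks, J.K.; Monien, H. Strong-coupling expansions for the pure and disordered Bose-Hubbard model. *Phys. Rev. B* **1996**, *53*, 2691–2700.
21. Gutkin, B.; Smilansky, U. Can one hear the shape of a graph? *J. Phys. A* **2001**, *34*, 6061–6068.
22. Briët, J.; Harremoës, P. Properties of classical and quantum Jensen-Shannon divergence. *Phys. Rev. A* **2009**, *79*, 052311.
23. Audenaert, K.M.R. Quantum skew divergence. *J. Math. Phys.* **2014**, *55*, 112202.
24. Martins, A.F.T.; Smith, N.A.; Xing, E.P.; Aguiar, P.M.Q.; Figueiredo, M.A.T. Nonextensive information theoretic kernels on measures. *J. Mach. Learn. Res.* **2009**, *10*, 935–975.
25. Hella, L. Logical hierarchies in PTIME. *Inf. Comput.* **1996**, *129*, 1–19.
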